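# Checking Local Optimality in Quadratic Bilevel Programs with Two or Three Upper Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicente, Savard, and Júdice proved that checking local optimality in linear bilevel programming is NP-hard. We determine how many upper variables this difficulty requires when the lower level minimizes a strictly convex quadratic function over the nonnegative orthant. The upper variables enter the linear term of that function, their number $n$ is fixed, and the upper level function is linear or strictly convex quadratic. The test is polynomial if $n=1$ or the lower level Hessian is tridiagonal. It is coNP-complete for $n=2$ and pentadiagonal Hessians with condition number arbitrarily close to one. For Stieltjes Hessians, it is polynomial for $n\le2$ and coNP-complete for $n=3$, even if the Hessian is the five-point Laplacian of a square grid and all data are integers of modulus at most 8. The last construction also yields linear bilevel programs. All results hold for strict local optimality as well.

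**Key Words.** Bilevel programming, local optimality, obstacle problem, Stieltjes matrices, computational complexity.

## 1. Introduction

A bilevel program has the form

$$\min_{x,y}\ F(x,y),\qquad\text{s.t.}\quad x\in X,\quad y\in\operatorname{argmin}\{f(x,y):y\in Y(x)\},$$

with upper variables $x\in\mathbb R^n$ and lower variables $y\in\mathbb R^m$. A descent method for this problem needs to recognize a local minimum. Vicente, Savard, and Júdice (Ref. 1, Theorems 5.1 and 5.2) showed that recognizing a local minimum, or a strict one, is NP-hard. Their proof adapts a reduction of Pardalos and Schnitger (Ref. 2) and uses one upper variable for each Boolean variable. Their instances are linear, so they lie outside the strictly convex class for which the algorithms of Ref. 1 were designed.

More is now known about the linear case. Prokopyev and Ralphs (Ref. 3) proved that it is NP-hard even to find a point near a local minimum. Buchheim and Duer (Ref. 4) classified global optimization according to the dimensions of the lower level. The work closest to ours is that of Sugishita and Carvalho (Ref. 5). With one upper variable, they showed that the global problem is NP-complete, a result also obtained in Ref. 6, while a local minimum can be found in polynomial time.

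The construction of Ref. 5 already suggests that two upper variables make the local test hard for general linear lower levels. However, its lower level solution extracts the ternary digits of the upper variable and has an exponentially large Lipschitz constant. In the opposite direction, local minimality of a piecewise affine function in explicit max–min form can be tested in polynomial time in fixed dimension (Ref. 7). These results do not settle the case of few upper variables and a stable lower level.

In this paper, the lower level is a strictly convex quadratic program whose only constraints are $y\ge0$, and $x$ enters its linear term. Its solution is unique, and its active gradients are linearly independent. When the Hessian is a discrete Laplacian, the bilevel program is the finite-difference form of the optimal control of an obstacle problem (Ref. 8), with $n$ controls. For fixed $n$ and a linear or strictly convex quadratic $F$, we obtain two classifications.

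(i) For Hessians of a fixed bandwidth $b$, checking local optimality is polynomial if $n=1$ or $b\le1$, and coNP-complete otherwise. Hardness persists under any fixed bound greater than one on the condition number.

(ii) For the obstacle problem on a grid of fixed dimension $\delta$, it is polynomial if $n\le2$ or $\delta=1$, and coNP-complete otherwise, even with bounded integer data. The algorithm for $n\le2$ applies to every Stieltjes Hessian.

The lower level in (ii) can be replaced by a linear program with the same solution. Hence the two theorems of Ref. 1 hold with three upper variables, bounded integer data, and a lower level whose cost vector and matrix in $y$ depend only on $m$.

Several ingredients are borrowed. Homogenization by an extra variable comes from Refs. 1 and 2. Repeated folding of an interval appears in Ref. 5 and in the theory of neural networks (Ref. 9). Chains of variables replace large coefficients in Refs. 5 and 10. The least-element property of Stieltjes complementarity problems is classical (Refs. 11 and 12). The main new step is to carry out the folding with a planar Stieltjes matrix. For such a matrix, every lower variable is a convex function of $x$, so repeated folding cannot occur along a line. We make it occur along a surface, using one additional upper variable to supply all the sign changes.

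Section 2 describes the problem near a given point. Section 3 treats the polynomial cases. Section 4 contains the construction, and Section 5 derives the hardness theorems. Section 6 discusses their scope.

## 2. Problem Statement and Local Properties

We study the problem

$$\text{(P)}\qquad\min_{x,y}\ F(x,y),\qquad\text{s.t.}\quad x\in X,\quad y\in\operatorname{argmin}\{\tfrac12y^TQy+y^T(Sx+d):y\ge0\}.$$

Here $Q$ is symmetric positive definite, $X$ is a polyhedron, and $F$ is a polynomial of degree at most two. All data are rational and given explicitly. The lower level solution is denoted by $y(x)$. Given a rational $\bar x\in X$ and $\bar y=y(\bar x)$, we ask whether $(\bar x,\bar y)$ is a local minimum, or a strict local minimum, of (P). We write $a_+=\max\{a,0\}$.

**Definition 2.1.** The matrix $Q$ has bandwidth $b$ if $Q_{ij}=0$ whenever $|i-j|>b$. It is tridiagonal for $b=1$ and pentadiagonal for $b=2$. It is a Stieltjes matrix if its off-diagonal entries are nonpositive. A grid matrix of dimension $\delta$ and diagonal $\rho\ge2\delta$ is a matrix $\rho I-A$, where $A$ is the adjacency matrix of a grid $\{1,\dots,h\}^\delta$.

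Grid matrices are Stieltjes matrices. The choice $\rho=2\delta$ gives the standard finite-difference Laplacian with Dirichlet boundary conditions.

**Definition 2.2.** Let $\bar\beta=Q\bar y+S\bar x+d$. An index $i$ is free if $\bar y_i>0$, blocked if $\bar\beta_i>0$, and degenerate if $\bar y_i=\bar\beta_i=0$.

For a direction $z\in\mathbb R^n$, consider the system

$$\lambda=Qw+Sz,\qquad\begin{cases}\lambda_i=0,&i\text{ free},\\ w_i=0,&i\text{ blocked},\\ w_i\ge0,\ \lambda_i\ge0,\ w_i\lambda_i=0,&i\text{ degenerate}.\end{cases}\tag{1}$$

These are the optimality conditions of a strictly convex quadratic program over a cone, so they have a unique solution $w(z)$.

A *support* is a set $E$ of indices that contains all free indices and no blocked one. Let $W_Ez$ equal $-Q_{EE}^{-1}S_Ez$ on $E$ and zero elsewhere. Define a polyhedral cone $Z_E$ by one inequality for each degenerate index $i$:

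$$(W_Ez)_i\ge0\quad\text{if }i\in E,\qquad(QW_Ez+Sz)_i\ge0\quad\text{if }i\notin E.\tag{2}$$

Then $w(z)=W_Ez$ on $Z_E$. Every $z$ belongs to $Z_{E(z)}$, where $E(z)$ consists of the free indices and those with $w_i(z)>0$. Thus $w$ is continuous, piecewise linear, and positively homogeneous.

Let $T$ be the cone of feasible directions of $X$ at $\bar x$, and put

$$\varphi(z)=\nabla_xF(\bar x,\bar y)^Tz+\nabla_yF(\bar x,\bar y)^Tw(z).$$

This is the function minimized in the steepest descent subproblem of Ref. 1. The next two lemmas are standard.

**Lemma 2.1.** For small $z$, we have $y(\bar x+z)=\bar y+w(z)$. If $F$ is linear or strictly convex, then $(\bar x,\bar y)$ is a local minimum exactly when $\varphi\ge0$ on $T$. For strictly convex $F$, such a minimum is strict. For linear $F$, it is strict exactly when $\varphi>0$ on $T\setminus\{0\}$. For these functions $F$, both tests belong to coNP.

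**Proof.** For small $z$, the vectors $\bar y+w$ and $\bar\beta+\lambda$ are nonnegative and complementary. This proves the first assertion. The change in $F$ is therefore

$$\varphi(z)+\tfrac12(z,w(z))^T\,\nabla^2F\,(z,w(z)),$$

and the criteria follow from homogeneity. If a criterion fails, it fails on some $Z_E\cap T$, where $\varphi$ is linear. Given $E$, this can be verified by linear programming. □

**Lemma 2.2.** (See Refs. 11 and 12.) If $Q$ is a Stieltjes matrix, then $w(z)$ is the componentwise least element of

$$P(z)=\{w':\ w'_i=0\ (i\text{ blocked}),\ \ w'_i\ge0\ (i\text{ degenerate}),\ \ (Qw'+Sz)_i\ge0\ (i\text{ not blocked})\}.$$

Consequently, $w(z+z')\le w(z)+w(z')$. Likewise, $y(x)$ is the least element of $\{y\ge0:Qy+Sx+d\ge0\}$.

**Proof.** Clearly $w=w(z)$ belongs to $P(z)$. Take $w'\in P(z)$, and set $e=(w-w')_+$ and $e'=(w'-w)_+$. If $e_i>0$, then $i$ is free or $w_i>0$. Hence $\lambda_i=0$ and $(Q(w-w'))_i\le0$. Since $e$ and $e'$ have no positive component in common,

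$$0\ge e^TQ(e-e')\ge e^TQe.$$

Thus $e=0$. Subadditivity follows from $w(z)+w(z')\in P(z+z')$. The last assertion follows by the same argument, with $Sx+d$ in place of $Sz$ and all indices treated as degenerate. □

## 3. Polynomial Cases

When $n$ is fixed, a short list of cones $Z_E$ covering $\mathbb R^n$ is enough to decide local optimality. There are three situations in which we can find one.

**Theorem 3.1.** Let $n$ be fixed, and let $F$ have degree at most two. Local optimality and strict local optimality in (P) can be checked in polynomial time in each of the following cases:

(a) $n=1$;

(b) $Q$ is tridiagonal;

(c) $n=2$ and $Q$ is a Stieltjes matrix.

**Proof.** The algorithm has two steps.

*Step 1.* Compute polynomially many supports whose cones cover $\mathbb R^n$.

*Step 2.* For each of these supports, decide whether $z=0$ is a (strict) local minimum of $F(\bar x+z,\bar y+W_Ez)$ on $Z_E\cap T$. Accept if all the answers are affirmative.

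Correctness follows from the first assertion of Lemma 2.1. Each question in Step 2 is a first-order sentence over the reals with $n+1$ variables and polynomials of degree at most two. For a fixed number of variables, such sentences are decidable in polynomial time (Ref. 13).

It remains to carry out Step 1. For rational $z$, the set $E(z)$ is computable in polynomial time by convex quadratic programming (Ref. 14). Since the cones are closed, it suffices to cover a dense set.

(a) Take $E(1)$ and $E(-1)$.

(b) The matrix $Q_{EE}$ is block diagonal, with one block for each maximal run of consecutive indices in $E$. For $i\in E$, the linear form in (2) depends only on the run containing $i$. For $i\notin E$, it depends only on the runs, possibly empty, that end at $i-1$ and start at $i+1$. Thus all the inequalities (2), for all $E$, use forms from a computable list of at most $2m^3$ linear forms.

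The nonzero forms define a hyperplane arrangement with $O(m^{3n})$ open cells. A rational point in each cell can be found by inserting the hyperplanes one at a time and solving linear programs. The signs of all forms are constant on a cell, so the cell containing $z$ lies in $Z_{E(z)}$.

(c) Consider the line $z=(1,s)$ and a degenerate index $i$. By Lemma 2.2, $w_i(1,s)=0$ if and only if some $w'\in P(1,s)$ has $w'_i=0$. These values of $s$ form the projection of a polyhedron. They therefore form a closed interval, possibly empty or unbounded, which is found by linear programming.

The endpoints of all these intervals cut the line into at most $2m+1$ open intervals, on each of which $E(1,s)$ is constant. Treat the line $z=(-1,s)$ in the same way. This gives at most $4m+2$ cones, which cover a dense subset of $\mathbb R^2$. □

## 4. Folding by a Lower Level Problem

We reduce from the NP-complete problem PARTITION (Ref. 15). Given positive integers $\omega_1,\dots,\omega_N$, with $N\ge2$, it asks whether $\sum_j\tau_j\omega_j=0$ for some $\tau\in\{-1,1\}^N$. We first encode this question in a scalar recurrence and then reproduce the recurrence in system (1). Directions are written as $z=(r,s)$ for $n=2$ and $z=(r,s,t)$ for $n=3$.

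**4.1. Scalar Recurrence.** Put

$$\Omega=\sum_j\omega_j,\qquad B_j=2^{N-j}\Omega,\qquad B'_j=B_j+\omega_j,\qquad B=2^N\Omega.$$

In each of the sequences $(B_j)$ and $(B'_j)$, every term is at least the sum of the later ones.

There are $K=2N+2$ stages. Stage $k$ has two linear forms $a_k,b_k$, given for $k\le N+1$ by

$$\begin{aligned}&a_1=b_1=s,\\&a_{j+1}=b_{j+1}=B_jr,\qquad j=1,\dots,N-1,\\&a_{N+1}=(B_N-\tfrac14)r,\qquad b_{N+1}=(B_N+\tfrac14)r.\end{aligned}$$

Stages $N+2,\dots,K$ repeat this list with $B'_j$ in place of $B_j$. Each form is a multiple of $r$ or of $s$, with coefficient between 0 and $B$. Stages $N+1$ and $K$ are called the *test stages*. Define

$$\xi_1=0,\qquad\xi_{k+1}=G_k(\xi_k),\qquad G_k(\xi)=(\xi-b_k)_++(a_k-\xi)_+.\tag{3}$$

Each $G_k$ is 1-Lipschitz. Outside the test stages, $G_k(\xi)=|\xi-a_k|$. Throughout this section, $\mu=\max\{|r|,|s|\}$.

**Lemma 4.1.**

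(a) If a partition exists, then for $r=1$ and some $s$ with $|s|\le B$, both test stages satisfy $\xi_k-b_k=a_k-\xi_k=-1/4$.

(b) If no partition exists and both test stages satisfy $\max\{\xi_k-b_k,\,a_k-\xi_k\}\le\mu/(10B)$, then $\mu=0$.

**Proof.** (a) Let $\tau$ be a partition, and take $s=\sum_j\tau_jB_j=\sum_j\tau_jB'_j$. Since $B_j\ge\sum_{i>j}B_i$, induction gives

$$\xi_{j+1}=\Big|\sum_{i\ge j}\tau_iB_i\Big|,\qquad j=1,\dots,N.$$

Hence $\xi_{N+1}=B_N$ and $\xi_{N+2}=0$. The same argument gives $\xi_K=B'_N$.

(b) Put $\Delta=\mu/(10B)$. The first test gives $|\xi_{N+1}-B_Nr|\le|r|/4+\Delta$ and $0\le\xi_{N+2}\le2\Delta$. We have $s=\pm\xi_2$, and $\xi_{j+1}=B_jr\pm\xi_{j+2}$ for $1\le j<N$. In the second half, $s-\xi_{N+2}$ plays the role of $s$. Thus there are sign vectors $\tau,\tau'$ with

$$\Big|s-r\sum_j\tau_jB_j\Big|\le\frac{|r|}4+\Delta,\qquad\Big|s-r\sum_j\tau'_jB'_j\Big|\le\frac{|r|}4+3\Delta.\tag{4}$$

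The two sums differ by at least 1. For $\tau=\tau'$, this holds because no partition exists. For $\tau\ne\tau'$, the number $\sum_j(\tau_j-\tau'_j)B_j$ is a nonzero multiple of $2\Omega$, whereas $|\sum_j\tau'_j\omega_j|\le\Omega$.

It follows that $|r|\le|r|/2+4\Delta$, so $|r|\le8\Delta$. The first inequality in (4) then gives $|s|\le B|r|+\Delta\le9B\Delta$. Hence $\mu\le9\mu/10$. □

**4.2. Matrices $Q$ and $S$.** Fix an integer $\rho\ge4$. Define

$$U_0=1,\qquad U_1=\rho,\qquad U_{j+1}=\rho U_j-U_{j-1}.$$

Then $(\rho-1)U_j\le U_{j+1}\le\rho U_j$. Choose integers $\ell\ge2$ and $\ell'$, polynomially bounded in the size of the PARTITION instance, such that

$$\epsilon:=1/U_\ell\le1/(360K^2B^2),\qquad\ell'\ge8K\ell.\tag{5}$$

For $n=3$, let $H$ be the graph with vertices $u_k,v_k$ for $k=1,\dots,K+1$ and $p_k,q_k$ for $k=1,\dots,K$. Its edges are

$$u_kp_k,\quad p_ku_{k+1},\quad v_kq_k,\quad q_ku_{k+1},\quad u_kv_{k+1},\quad v_kv_{k+1},\qquad k=1,\dots,K.$$

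For $n=2$, delete all the $v_k$ and add the edges $u_kq_k$, which are called *reversed*. In both cases, the maximum degree is four.

Form a graph $\Gamma$ by replacing each edge of $H$ by a *wire*, a path with $\ell$ inner vertices. Also attach to each $p_k$ and $q_k$ a *tail*, a path with $\ell'$ new vertices. Let $A$ be the adjacency matrix of $\Gamma$, except that, in each reversed wire, one edge between two inner vertices has weight $-1$. Set

$$Q=\rho I-A.$$

The graph $\Gamma$ is connected, has maximum degree four, and is not regular. Hence the eigenvalues of $Q$ lie in $(\rho-4,\rho+4)$. For $n=3$, $Q$ is a Stieltjes matrix.

The degenerate vertices are the $p_k$, the $q_k$, and, for $n=3$, $v_{K+1}$. All other vertices are free. We call $-(Sz)_i$ the *load* at vertex $i$. For $n=3$, the load at $v_1$ is $t$. The only other nonzero loads are on the tails and are specified below.

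We now eliminate the wires and tails from (1). If $\rho w_j-w_{j-1}-w_{j+1}=f_j$ for $j=1,\dots,L$, then multiplying by $U_{L-j}$ and summing gives

$$U_Lw_1=U_{L-1}w_0+w_{L+1}+\sum_{j=1}^LU_{L-j}f_j.\tag{6}$$

On a tail, $w_{L+1}=0$. On a reversed wire, $w_{L+1}$ enters with the opposite sign. Thus each vertex $i$ of $H$ satisfies

$$\lambda_i=D_iw_i-\epsilon\sum_{j:\,ij\in H}(\pm w_j)-g_i,\tag{7}$$

where the minus sign inside the sum occurs for reversed edges.

The number $D_i$ is obtained from $\rho$ by subtracting $U_{\ell-1}/U_\ell$ for each incident wire and $U_{\ell'-1}/U_{\ell'}$ for a tail. These quotients are at most $1/3$, so $2\le D_i\le\rho$. All $p_k$ and $q_k$ have the same value, denoted by $D$. At these vertices,

$$g_i=\frac1{U_{\ell'}}\sum_{j=1}^{\ell'}U_{\ell'-j}f_j,$$

where the $f_j$ are the loads on the tail. At the other vertices, $g_i=0$, except that $g_{v_1}=t$.

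Introduce the scales

$$\sigma_1=1,\qquad\sigma_{k+1}=\frac{\epsilon^2\sigma_k}{D\,D_{u_{k+1}}}.$$

They satisfy $\epsilon^4\sigma_k\le\sigma_{k+1}\le\epsilon^2\sigma_k/4$. We choose the tail loads so that

$$|g_{p_k}+\epsilon\sigma_kb_k|\le\epsilon^2\sigma_k\mu,\qquad|g_{q_k}-\epsilon\sigma_ka_k|\le\epsilon^2\sigma_k\mu.\tag{8}$$

To see that this is possible, note that $\epsilon\sigma_ka_k$ and $\epsilon\sigma_kb_k$ are multiples of $r$ or $s$ with coefficients of modulus less than one. By greedy division, every integer of modulus less than $U_{\ell'}$ is a combination of $U_0,\dots,U_{\ell'-1}$ with integer digits of modulus at most $\rho-1$. Taking these digits as the coefficients of the loads, we match the desired coefficient to within

$$1/U_{\ell'}\le\rho^{-\ell'/2}\le\rho^{-4K\ell}\le\epsilon^{4K}\le\epsilon^2\sigma_k.$$

This defines $S$ in polynomial time. Each row of $S$ has at most one nonzero entry, an integer of modulus at most $\rho-1$.

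**4.3. Accuracy of the Simulation.** For $n=3$, call $z$ *balanced* if $w_{u_K}+w_{v_K}=0$. By (7) and complementarity, this is equivalent to $w_{v_{K+1}}=\lambda_{v_{K+1}}=0$. For $n=2$, every direction is called balanced.

Define the scaled variables

$$\hat u_k=\frac{w_{u_k}}{\sigma_k},\qquad\hat v_k=\frac{w_{v_k}}{\sigma_k},\qquad\hat p_k=\frac{Dw_{p_k}}{\epsilon\sigma_k},\qquad\hat q_k=\frac{Dw_{q_k}}{\epsilon\sigma_k}.$$

For $n=2$, put $\hat v_k=-\hat u_k$. The point of the next proof is that, for $n=3$, the single balance equation forces this relation approximately at every stage $k\le K$.

**Lemma 4.2.** If $z$ is balanced, then

$$\hat p_k=(\xi_k-b_k+\theta_k)_+,\qquad\hat q_k=(a_k-\xi_k+\theta'_k)_+,\qquad k=1,\dots,K,$$

with $|\theta_k|,|\theta'_k|\le\mu/(10B)$. If, in addition, $\mu=0$, then $z=0$.

**Proof.** Let $M$ be the largest of $\mu$ and the moduli of all scaled variables. Then

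$$|w_{p_k}|,\,|w_{q_k}|\le\epsilon\sigma_kM/2,\qquad|w_{u_{k+1}}|,\,|w_{v_{k+1}}|\le\epsilon^2\sigma_kM/4.\tag{9}$$

We apply (7) to each type of vertex.

For $n=3$ and $k<K$, the equation at the free vertex $v_{k+1}$ is

$$\epsilon(w_{u_k}+w_{v_k})=D_{v_{k+1}}w_{v_{k+1}}-\epsilon w_{q_{k+1}}-\epsilon w_{v_{k+2}}.$$

Since $D_{v_{k+1}}=D_{u_{k+1}}$, the first term on the right has modulus at most $\epsilon^2\sigma_kM/2$. By (9), so does the sum of the other two. Hence

$$|\hat u_k+\hat v_k|\le\epsilon M.\tag{10}$$

This also holds for $k=K$, by balance, and for $n=2$, by definition.

At $u_k$, divide the equation by $D_{u_k}\sigma_k$. The neighbors $p_{k-1}$ and $q_{k-1}$ contribute exactly $\hat p_{k-1}+\hat q_{k-1}$. There are at most two other neighbors, which are bounded by (9). With $\hat p_0=\hat q_0=0$, we obtain

$$|\hat u_k-\hat p_{k-1}-\hat q_{k-1}|\le\epsilon M,\qquad k=1,\dots,K+1.\tag{11}$$

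At $p_k$ and $q_k$, complementarity gives

$$Dw_{p_k}=(\epsilon\sigma_k\hat u_k+\epsilon w_{u_{k+1}}+g_{p_k})_+,\qquad Dw_{q_k}=(\epsilon\sigma_k\hat v_k+\epsilon w_{u_{k+1}}+g_{q_k})_+.$$

Put $e=3\epsilon M$. By (8)–(10),

$$\hat p_k=(\hat u_k-b_k+\eta_k)_+,\qquad\hat q_k=(a_k-\hat u_k+\eta'_k)_+,\qquad|\eta_k|,|\eta'_k|\le e.\tag{12}$$

Relations (11) and (12) give $|\hat u_1|\le e$ and $|\hat u_{k+1}-G_k(\hat u_k)|\le3e$. Since $G_k$ is 1-Lipschitz,

$$|\hat u_k-\xi_k|\le(3k-2)e,\qquad k=1,\dots,K+1.$$

The formulas of the lemma therefore hold with $|\theta_k|,|\theta'_k|\le3Ke$.

It remains to bound $M$. We have $0\le\xi_{k+1}\le\xi_k+G_k(0)\le\xi_k+2B\mu$. Thus every $\xi_k$, and each summand of $G_k(\xi_k)$, is at most $2KB\mu$. Also, $|\hat v_k|\le|\hat u_k|+e$ for all $k$; for $n=3$ and $k=K+1$, this holds because $\hat v_{K+1}=0$. It follows that

$$M\le2KB\mu+(3K+2)e\le2KB\mu+12K\epsilon M.$$

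By (5), $M\le4KB\mu$. Therefore

$$3Ke\le36K^2B\epsilon\mu\le\mu/(10B).$$

Finally, $\mu=0$ implies $M=0$. For $n=3$, equation (7) at $v_1$ then gives $t=0$. □

Define

$$\Pi(z)=\sum_{k\in\{N+1,K\}}(w_{p_k}+w_{q_k})+w_{v_{K+1}}+\lambda_{v_{K+1}},$$

where the last two terms are omitted for $n=2$. Every term is nonnegative. Since $v_{K+1}$ carries no load, $\Pi(z)=c_0^Tw(z)$ for an integer vector $c_0$. Its entries have modulus at most $\rho+1$ and vanish on the tails.

**Lemma 4.3.** If a partition exists, then $\Pi(z)=0$ for some $z$ with $r=1$. Otherwise, $\Pi(z)>0$ for every $z\ne0$.

**Proof.** We have $\Pi(z)=0$ exactly when $z$ is balanced and $\hat p_k=\hat q_k=0$ at both test stages. If no partition exists, Lemmas 4.2 and 4.1(b) show that this forces $\mu=0$, and then $z=0$.

Suppose that a partition exists, and take $(r,s)$ from Lemma 4.1(a). Then $\mu/(10B)\le1/10<1/4$. By Lemma 4.2, every balanced direction with these values of $r$ and $s$ has $\Pi(z)=0$. This settles the case $n=2$.

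For $n=3$, we need a value of $t$ at which $\psi(z)=w_{u_K}(z)+w_{v_K}(z)$ vanishes. At $z=(0,0,-1)$, we have $Sz\ge0$, so $0\in P(z)$. Lemma 2.2 gives $\psi(z)\le0$, and the last assertion of Lemma 4.2 excludes equality. By subadditivity,

$$\psi(0,0,1)\ge-\psi(0,0,-1)>0.$$

By continuity and homogeneity, $\psi(r,s,t)$ has the sign of $t$ when $|t|$ is large. The intermediate value theorem gives the required $t$. □

**4.4. Upper Level Function.** Let $\nu$ be $n$ plus the number of vertices of $\Gamma$. Suppose that no partition exists. The minimum of $\Pi$ on $\|z\|_\infty=1$ is then positive. It is the minimum of $c_0^Tw$ over a polytope in $(z,w)\in\mathbb R^\nu$, obtained by fixing a support in (1) and a facet of the cube. The constraints have integer coefficients of modulus at most $\rho$. By Cramer's rule, the coordinates of a vertex have a common denominator at most $(\nu\rho)^\nu$. Thus

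$$\Pi(z)\ge(\nu\rho)^{-\nu}\|z\|_\infty.\tag{13}$$

Add to $\Gamma$ a separate path of $\nu^2$ free vertices, with load $r$ at one end, and extend $Q=\rho I-A$ accordingly. Its eigenvalues remain in $(\rho-4,\rho+4)$. By (6), the value of $w$ at the other end of the path is $r/U_{\nu^2}$, where

$$U_{\nu^2}\ge(\rho-1)^{\nu^2}>(\nu\rho)^\nu.$$

Extend $c_0$ to a vector $c$ with entry $-1$ at that end and zeros on the rest of the path. Then $c^Tw(z)=\Pi(z)-r/U_{\nu^2}$. Lemma 4.3 and (13) give the following result.

**Lemma 4.4.** If a partition exists, then $c^Tw(z)<0$ for some $z$. Otherwise, $c^Tw(z)>0$ for every $z\ne0$.

## 5. Checking Local Optimality with Two or Three Upper Variables Is coNP-Complete

We use two forms of upper level function,

$$F_1(x,y)=c^Ty,\qquad F_2(x,y)=\tfrac12\|x-\bar x\|^2+\tfrac12\|y-y^*\|^2.$$

The two theorems below hold for either form, and for either $X=\mathbb R^n$ or $X=\{x\ge0\}$. With $F_2$ and $X=\{x\ge0\}$, the instances belong to the class QBP of Ref. 1. The *data* are the entries of $Q,S,d,\bar x,\bar y$ and of $c$ or $y^*$.

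**Theorem 5.1.** Fix an integer $\rho\ge4$. Let $n=2$, and let the eigenvalues of $Q$ lie in $(\rho-4,\rho+4)$. Checking local optimality and checking strict local optimality in (P) are coNP-complete under each of the following restrictions, taken separately:

(a) all data are integers of modulus at most $2\rho$;

(b) $Q$ is pentadiagonal.

**Proof.** Membership in coNP is part of Lemma 2.1.

(a) Take $Q,S,c$ from Section 4. Let $\bar y$ be the indicator vector of the free vertices. Let $\bar\beta$ be that of the blocked vertices, of which there are none in this case. Set

$$\bar x=(1,\dots,1),\qquad d=\bar\beta-Q\bar y-S\bar x,\qquad y^*=\bar y-c.\tag{14}$$

Then $\bar y=y(\bar x)$, and the indices have the prescribed types. Also, $T=\mathbb R^n$ and $\varphi(z)=c^Tw(z)$ for both $F_1$ and $F_2$. Since $|\bar\beta_i-(Q\bar y)_i|\le\rho+1$ and $|(S\bar x)_i|\le\rho-1$, all data have modulus at most $2\rho$.

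By Lemmas 2.1 and 4.4, $(\bar x,\bar y)$ is not a local minimum if a partition exists, and it is a strict local minimum otherwise. Both tests are therefore coNP-hard.

(b) Before applying (14), eliminate the tails from (1). Their vertices are free, so this replaces $Q$ by a Schur complement, whose eigenvalues remain in the same interval. Only the diagonal entries of $Q$ and the rows of $S$ at $p_k,q_k$ change. The new entries are rationals of polynomial size, and $c^Tw(z)$ is unchanged.

In the remaining graph, $u_k$ is joined to $u_{k+1}$ by two paths of equal length. Number $u_k$ first, then the inner vertices of the two paths alternately, and then $u_{k+1}$. Number the separate path last. Adjacent vertices receive numbers that differ by at most two. □

The condition number in Theorem 5.1 is at most $(\rho+4)/(\rho-4)$ for $\rho>4$, and this tends to one as $\rho$ grows.

To treat grid matrices, we must draw $\Gamma$ with the prescribed path lengths. We use the following result (Ref. 16). A planar graph of maximum degree four can be drawn in polynomial time, within a polynomial area, so that its vertices are points of $\mathbb Z^2$ and its edges are lattice paths that meet only at common endpoints.

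**Lemma 5.1.** For $n=3$, the integers $\ell,\ell'$ in (5) can be chosen so that $\Gamma$, together with the separate path, is an induced subgraph of a square grid of polynomial size. The embedding is computable in polynomial time.

**Proof.** Place $u_k$ and $v_k$ at the points $k\,\mathrm i^k$ and $-k\,\mathrm i^k$ of the complex plane. The four segments joining these points to $u_{k+1}$ and $v_{k+1}$ form a rhombus. The rhombi are nested, and their boundaries meet only at common vertices. The graph $H$ arises by subdividing two sides of each rhombus. Add a pendant edge at each $p_k$ and $q_k$. The resulting graph is planar and has maximum degree four.

Take a lattice drawing of this graph, and let $\Lambda$ be the length of its longest edge. Magnify the drawing by a factor $R$ divisible by 12. On each edge, select one of its original unit segments, which now has length $R$. In the middle third of that segment, replace every second unit step by a rectangular detour of width one and integer height between 0 and $R/4$.

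Apart from their endpoints, the detours lie inside the cells of the magnified lattice. They are mutually disjoint because $R/4<R/3$. On each edge, they can add any even length up to $R^2/12$.

Finally, magnify by two. Two adjacent lattice points of the drawing are now always consecutive on one of its paths, so the drawing is an induced subgraph. Each edge can thus be given any length divisible by four between $2R\Lambda$ and $R^2/6$.

Give the wires length $\ell+1=2R\Lambda$ and the tails length $\ell'=16KR\Lambda$. These lengths are available when $R\ge96K\Lambda$. Condition (5) holds if also $R\ge\log_3(360K^2B^2)$, so a polynomially bounded $R$ suffices. Place the separate path on a row at distance at least two from the drawing, and enclose everything in a square. □

**Theorem 5.2.** Fix integers $\delta\ge2$ and $\rho\ge2\delta$. For $n=3$, checking local optimality and checking strict local optimality in (P) are coNP-complete, even if $Q$ is a grid matrix of dimension $\delta$ and diagonal $\rho$, and all data are integers of modulus at most $2\rho$.

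**Proof.** Place the drawing of Lemma 5.1 in a coordinate plane of a grid of dimension $\delta$, and let $Q$ be the grid matrix. Declare all unused grid vertices blocked, and extend $S$ and $c$ by zeros. Since the drawing is an induced subgraph, system (1) on the used vertices is exactly the system of Section 4.

Define the remaining data by (14). At a blocked vertex, $|d_i|\le1+2\delta\le\rho+1$. The argument of Theorem 5.1(a) now applies without change. □

For $\delta=2$ and $\rho=4$, the Hessian is the five-point Laplacian and the data have modulus at most 8. The next consequence strengthens Theorems 5.1 and 5.2 of Ref. 1 in their original linear setting.

**Corollary 5.1.** Checking local optimality and checking strict local optimality are coNP-complete for the linear bilevel programs

$$\min_{x\in\mathbb R^3,\,y}\ c^Ty,\qquad\text{s.t.}\quad y\in\operatorname{argmin}\Big\{\sum_iy_i:\ Qy+Sx+d\ge0,\ y\ge0\Big\},$$

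where $Q$ is the five-point Laplacian of a square grid and all data are integers of modulus at most 8. With $x\in\mathbb R^2$, both tests are polynomial for this class.

**Proof.** By Lemma 2.2, the lower level has the unique solution $y(x)$. The program therefore has the same feasible set and objective as (P) with $F=F_1$ and $X=\mathbb R^n$. Apply Theorems 5.2 and 3.1(c). □

**Corollary 5.2.** Fix $n\ge1$, and let $F$ be linear or strictly convex quadratic. The following statements hold for both tests in (P).

(a) For Hessians of a fixed bandwidth $b$, the test is polynomial if $n=1$ or $b\le1$, and coNP-complete otherwise.

(b) For Stieltjes Hessians, it is polynomial if $n\le2$, and coNP-complete otherwise.

(c) For the Laplacian of a grid of fixed dimension $\delta$, it is polynomial if $n\le2$ or $\delta=1$, and coNP-complete otherwise.

**Proof.** Combine Lemma 2.1 with Theorems 3.1, 5.1, and 5.2. Surplus upper variables can be fixed by the constraints defining $X$. □

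## 6. Conclusions

Checking local optimality remains hard when the lower level is strictly convex, well conditioned, and constrained only by nonnegativity. Unless P = NP, the smallest number of upper variables for which this happens is two for general Hessians and three for Stieltjes Hessians. The same instances show that it is NP-hard to decide whether the steepest descent subproblem of Ref. 1 has a negative value.

The results concern the exact test. In our instances, the negative slopes are exponentially small, so they do not rule out efficient tests with a prescribed tolerance.

Two finer questions are left open. One is the complexity for Hessians that are both Stieltjes and pentadiagonal, with fixed $n\ge3$. The other is whether restrictions (a) and (b) of Theorem 5.1 can be imposed together.
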